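# A Logarithmic Phase of Signal Propagation in Deep Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the geometry that $n$ tokens reach in a wide, deep, randomly initialized transformer with uniform causal attention and tanh MLP blocks. Without a mask, Cowsik, Nebabu, Qi and Ganguli found two outcomes: a line and a regular simplex, of ranks $1$ and $n$. We prove that the causal mask creates a third phase, in which the approximate rank at infinite depth is $\Theta(\log n)$. In this phase the tokens trace a curve that is Lipschitz in the logarithm of position, although the network has no positional encoding. The phase lies entirely inside the region where the unmasked network collapses. We establish it when attention is strong relative to the MLP, and locate its lower boundary exactly and its upper boundary asymptotically. Over a much larger range of hyperparameters, we prove that the cosine between tokens $i\le j$ lies between two positive powers of $i/j$. A regular simplex is therefore not recovered even far into the context.

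## 1 Introduction and Related Work

Signal propagation theory follows the angles between inputs through a random network [1]. Cowsik et al. [2] extended it to transformers by using permutation symmetry to reduce the token Gram matrix to two numbers. The sign of their angle exponent $\lambda_a$ decides between collapse to a line and convergence to a regular simplex. A causal mask destroys this symmetry. For that case they measured the exponents numerically and found shifted phase boundaries, which leaves the limiting geometry undetermined. What replaces the simplex under a causal mask?

Here we show that the replacement is organized by ratios of positions. Tokens at positions $i$ and $2i$ remain correlated however large $i$ is, while tokens at $i$ and $Ki$ are nearly orthogonal for a large constant $K$. In part of the ordered phase $\lambda_a<0$, neighboring tokens are also within $O(1/i)$ of each other. Each doubling of the context then adds a bounded number of directions at any fixed resolution. The approximate rank thus takes three forms: $1$, $\log n$ and $n$.

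In related work, collapse under causal attention without MLPs was proved in [3, 4]. Equilibria of any rank can be built by choosing the value matrices [3], and chosen query and key matrices can stabilize several clusters [5]. For random unmasked transformers, Koubbi et al. [6] derived a diffusion limit, and Scardala et al. [7] found an exact local collapse threshold with MLPs at fixed width. Uniform causal attention is the Cesàro matrix, whose powers were used to study position bias in a linear model [8]. The closest observation to ours is that of Zuo et al. [9], who found that nearby tokens become similar after a few random causal layers. To our knowledge, no earlier work gives the long-context geometry of the non-collapsed infinite-depth limit, or a phase of logarithmic rank.

In Sec. 2 we define the ensemble. In Sec. 3 we identify the infinite-depth limit and bound its correlations. In Sec. 4 we deduce the three phases. In Sec. 5 we connect the long-context profile to the equation of Sompolinsky, Crisanti and Sommers [10] for chaotic recurrent networks. That last result is conditional, and the others do not use it.

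## 2 Setup

We use the architecture of [2]. A layer acts on tokens $X_i\in\mathbb R^d$ by
$$X\mapsto\tilde\alpha_AX+\alpha_A\operatorname{ATT}(\operatorname{Norm}X),\qquad X\mapsto\tilde\alpha_MX+\alpha_M\operatorname{MLP}(\operatorname{Norm}X),$$
with $0<\alpha<1$ and $\tilde\alpha^2=1-\alpha^2$ in both blocks. Norm rescales each token to length $\sqrt d$. The MLP has $\ell\ge1$ hidden tanh layers, no biases, and Gaussian weights of variance $\sigma_w^2/d$. Attention is
$$\operatorname{ATT}(Y)_i=V\sum_jH_{ij}Y_j,\qquad H_{ij}=\mathbf 1_{j\le i}/i,$$
where $V$ has Gaussian entries of variance $1/d$. All weights are independent. This is the masked model of [2] with query–key scale $\sigma_A=0$. It is also the wide limit when logits are scaled by $1/d$. With nonzero logits scaled by $1/\sqrt d$, the Gram matrix remains random at infinite width [11], and we do not treat that case.

Write $\hat C_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$. At fixed $n$ and depth, the law of large numbers shows that as $d\to\infty$ the matrix $C_{ij}=X_i\cdot X_j/d$ follows the map $F=F_M\circ F_A$, where
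$$F_A(C)=\tilde\alpha_A^2C+\alpha_A^2H\hat CH^\top,\qquad F_M(C)=\tilde\alpha_M^2C+\alpha_M^2v\,\kappa(\hat C).$$
Here $v$ is the output variance of the MLP, and $\kappa$ is its correlation map, applied entrywise. All our results concern $F$.

The Hermite expansion [12] gives $\kappa(x)=\sum_{p\text{ odd}}\kappa_px^p$, with $\kappa_p\ge0$, $\kappa_1>0$ and $\kappa(1)=1$. Moreover,
$$\limsup_p\kappa_p^{1/p}>0.\tag{1}$$
Indeed, $\kappa_p$ is at least a constant times the squared $p$th Hermite coefficient of $\tanh(\sigma_w\,\cdot)$. Superexponential decay of those coefficients would make tanh entire.

Three combinations of hyperparameters determine the phase boundaries:
$$\chi=\kappa'(1)\in(1,\infty),\qquad a=\frac{\tilde\alpha_M^2\alpha_A^2}{\alpha_M^2v},\qquad b=\frac{\alpha_A^2}{\tilde\alpha_A^2\alpha_M^2v}>a.$$
The first measures how fast the MLP expands small angles, and it diverges as $\sigma_w\to\infty$. The other two compare the strength of attention with that of the MLP. We also use the chord slope $\bar\kappa(x)=(1-\kappa(x))/(1-x)$. It has nonnegative Taylor coefficients, the first two positive, and $\bar\kappa(1)=\chi$.

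**Assumption 2.1.** The input Gram matrix is positive definite with nonnegative entries.

This includes every nondegenerate regular simplex with nonnegative cosine. Below, $\le$ between matrices is entrywise and $\preceq$ is the positive semidefinite (PSD) order. The symbol $\circ$ denotes entrywise products and powers. Constants hidden by $\lesssim$ depend only on the hyperparameters.

## 3 Theory of causal signal propagation

### 3.1 Fixed Points of the Update Map

At the collapsed fixed point, the squared norms entering the two blocks are
$$z_*=\frac{\alpha_M^2v(1+a)}{1-a/b},\qquad z_*'=\frac{\tilde\alpha_A^2\alpha_M^2v(1+b)}{1-a/b}.$$
A small squared angle between token $j$ and a collapsed prefix is multiplied in one layer by
$$\Lambda_j=\Big(\tilde\alpha_A^2+\frac{\alpha_A^2}{j^2z_*}\Big)\Big(\tilde\alpha_M^2+\frac{\alpha_M^2v\chi}{z_*'}\Big)=\Big(1+\frac{b-a}{j^2(1+a)}\Big)\Big(\frac ab+\frac{(b-a)\chi}{b(1+b)}\Big).$$
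Without the mask the multiplier is $\Lambda_\infty$, so the ordered phase $\lambda_a<0$ is $\chi<1+b$. With the mask, the largest multiplier $\Lambda_2$ crosses $1$ at
$$\chi_c=(1+b)\,\frac{4+3a}{4+3a+b}<1+b .$$

**Proposition 3.1.** *If $\chi\ne\chi_c$, then $F^L(C)$ converges as $L\to\infty$ to a limit independent of the input. The limit is collapsed if $\chi<\chi_c$ and positive definite if $\chi>\chi_c$.*

The proof is in App. A. By causality, the limits for different $n$ are the leading blocks of one infinite matrix. For the rest of Sec. 3 we assume $\chi>\chi_c$.

Let $\rho$ and $r$ be the limiting correlation matrices entering the attention and MLP blocks. Their entries are nonnegative. Choose unit vectors $Y_i$ and $Z_i$ in a Hilbert space with these Gram matrices. The running means $m_i=(Y_1+\dots+Y_i)/i$ have Gram matrix $M=H\rho H^\top$. Solving the fixed point equations for the residual streams gives
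$$\sqrt{q_iq_j}\,\rho_{ij}=aM_{ij}+\kappa(r_{ij}),\qquad Q_{ij}\,r_{ij}=bM_{ij}+\kappa(r_{ij}),\tag{2}$$
where $q_i=1+aM_{ii}$, $q_i'=1+bM_{ii}$ and $Q_{ij}=\sqrt{q_i'q_j'}$.

Nonnegativity of $\rho$ implies
$$M_{ij}\ge(i/j)M_{ii},\qquad M_{jj}\ge(i/j)^2M_{ii},\qquad M_{jj}\ge1/j\qquad(i\le j).\tag{3}$$
If $M_{ii},M_{jj}\ge\mu>0$, then (2) and $0\le\kappa(r)\le r$ give
$$\frac a{1+a}M_{ij}\le\rho_{ij},\,r_{ij}\le\frac{M_{ij}}\mu.\tag{4}$$

We next split each token into a function of its running mean and a private component.

**Lemma 3.2.** *There are PSD matrices $G_p$ with nonnegative entries, and numbers $\nu_i\ge0$, such that*
$$\rho=\sum_{p\text{ odd}}G_p\circ M^{\circ p}+\operatorname{diag}\nu.\tag{5}$$
*They satisfy*
$$(G_1)_{ij}=\frac{a+\kappa_1b/(Q_{ij}-\kappa_1)}{\sqrt{q_iq_j}},\qquad (G_p)_{ij}\ge\frac{\kappa_p}{1+a}\Big(\frac b{1+b}\Big)^p.$$
*If $\chi>1+b$, then $\inf_i\nu_i>0$.*

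*Proof.* The function $Q_{ij}x-\kappa(x)-bM_{ij}$ is strictly concave on $[0,1]$ and negative at $0$. By Cauchy–Schwarz it is nonnegative at $1$. For $i\ne j$ we have $r_{ij}<1$, so $r_{ij}$ is its smallest root in $[0,1]$.

The smallest root is the increasing limit of the iteration $x\mapsto(bM_{ij}+\kappa(x))/Q_{ij}$ from $0$. It is therefore a series in $M_{ij}$ and $Q_{ij}^{-1}$ with nonnegative coefficients. The series is odd in $M_{ij}$ and has linear term $bM_{ij}/(Q_{ij}-\kappa_1)$. Substituting it into the first equation of (2) defines $G_p$ and gives the stated formulas. Each $G_p$ is PSD because $Q_{ij}^{-1}$ and $(q_iq_j)^{-1/2}$ are rank-one PSD kernels.

On the diagonal the series sums to the smallest root $x_i\le1$, so $\nu_i=(1-\kappa(x_i))/q_i$. There the concave function equals $(1-x)(\bar\kappa(x)-q_i')$. If $\chi>1+b$, then $x_i\le\bar\kappa^{-1}(1+b)<1$. ∎

### 3.2 Decay of Correlations

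When the running means are small, the entries of $G_1$ approach
$$g=a+\frac{\kappa_1b}{1-\kappa_1}.$$
The condition $g>1$ says that a weak component common to the tokens is amplified. It holds, for example, whenever $a\ge1$.

**Theorem 3.3.** *Suppose $\chi>\chi_c$ and $g>1$. There is $\gamma>0$ such that*
$$\frac ij\ \lesssim\ \rho_{ij}\ \lesssim\ \Big(\frac ij\Big)^\gamma\qquad\text{for all }i\le j.$$

We prove this in App. B. The main difficulty is to show that the sequence never returns to directions it visited long before. The tool is a contraction: replacing one factor of $m^{\otimes p}$ by an orthogonal vector and symmetrizing divides the squared norm by $p$. This makes linear readouts of late tokens decay, provided they nearly vanish on early tokens.

### 3.3 Norm of the Running Mean

To keep neighboring tokens together, attention must supply a large shared component. The next bound shows that it does so at every position. It is a discrete relative of the Li–Yau inequality [13].

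**Proposition 3.4.** *If $a\ge400$, then $M_{ii}\ge1-6(\log a)/a$ for all $i$.*

*Proof.* Restrict to the first $n$ tokens. Put $\mu=\min_{i\le n}M_{ii}$ and $\delta=1/(1+a\mu)$. Define
$$c_i=\frac{\sqrt{a/q_i}}{i}<1,\qquad T_{ij}=c_i\mathbf 1_{j\le i},\qquad P_{ij}=\frac{\kappa(r_{ij})}{\sqrt{q_iq_j}}.$$
By (2), $\rho=T\rho T^\top+P$. Since $T$ is triangular with diagonal entries $c_i$, we get $\rho=\sum_{k\ge0}T^kP(T^k)^\top$. By (4), $\kappa(r)\le M/\mu$, which gives $0\le P\le\delta\rho$.

Fix $i$, let $S_i=im_i$, and let $s$ be the indicator row vector of $[1,i]$. For $j\le i$, the entry $(sT^k)_j$ is the complete homogeneous polynomial of degree $k$ in $c_j,\dots,c_i$. Equivalently,
$$(sT^k)_j=\frac{\mathbb E\,t_j^k}{k!},\qquad t_j=\sum_{l=j}^ic_lE_l,$$
where the $E_l$ are independent standard exponentials. Let $\pi=\sum_{j,l\le i}P_{jl}\operatorname{Law}(t_j)\otimes\operatorname{Law}(t_l)$, a symmetric positive measure. Then
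$$u_k:=sT^kP(sT^k)^\top=\int\frac{(tt')^k}{k!^2}\,d\pi.$$
We use symmetry of $\pi$, the bound $(t+t')/2\ge\sqrt{tt'}$, and the Bessel inequality $I_1\ge I_2$ to obtain
$$s\rho(sT)^\top=\sum_k\int\frac{(tt')^k(t+t')/2}{k!\,(k+1)!}\,d\pi\ge\int I_1(2\sqrt{tt'})\,d\pi\ge\int I_2(2\sqrt{tt'})\,d\pi=\sum_k\frac{k\,u_k}{k+1}.$$
The tails $U_k=\sum_{l\ge k}u_l=sT^k\rho(sT^k)^\top$ satisfy $u_k\le\delta U_k$. Hence $U_k\ge(1-\delta)^k|S_i|^2$, and summation by parts gives
$$s\rho(sT)^\top\ge\sum_{k\ge1}\frac{U_k}{k(k+1)}\ge\Big(1-\frac{\delta\log(1/\delta)}{1-\delta}\Big)|S_i|^2.$$
Row $i$ of $T$ is $c_is$, and $P\ge0$, so $\langle Y_i,S_i\rangle\ge c_i\,s\rho(sT)^\top$. Also $c_i|S_i|\ge\sqrt{1-\delta}$. Since $\delta/(1-\delta)=1/(a\mu)$, we conclude that
$$\langle Y_i,S_i\rangle\ge\Big(1-\frac{e_a}\mu\Big)|S_i|,\qquad e_a=\frac{1/2+\log(1+a)}a.\tag{6}$$

Suppose $\mu<1$. Choose $i\ge2$ attaining the minimum and put $x=\sqrt\mu$. Then
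$$2\langle Y_i,S_i\rangle-1=|S_i|^2-|S_{i-1}|^2\le(2i-1)\mu.$$
With (6), this gives $1-e_a/\mu\le x+(1-x^2)/(4x)$. For $x>1/3$, this rearranges to
$$1-\mu\le\frac{4(1+x)}{x(3x-1)}\,e_a.\tag{7}$$

We finish by induction on $n$, maintaining $\mu\ge4/5$. The inequality $|S_n|^2\ge|S_{n-1}|^2+1$ shows that adding one token leaves $\mu\ge4/9$. The factor in (7) is then at most $10$. Since $e_a<0.017$, we get $x\ge0.9$. The factor is therefore at most $5$, and $1-\mu\le5e_a\le6(\log a)/a<1/5$. ∎

## 4 Three phases of the token rank

For $0<\epsilon<1$, let $\operatorname{rank}_\epsilon(n)$ be the smallest dimension of a linear subspace that passes within distance $\epsilon$ of each of the limiting normalized tokens $Y_1,\dots,Y_n$.

**Theorem 4.1.**

1. ***Line.*** *If $\chi<\chi_c$, then $\operatorname{rank}_\epsilon(n)=1$.*
2. ***Logarithmic curve.*** *If $a\ge400$ and*
$$\chi_c<\chi<1+b\Big(1-\frac{6\log a}a\Big),$$
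*then $|Y_i-Y_j|\lesssim|\log(i/j)|$, and $\operatorname{rank}_\epsilon(n)=\Theta(\log n)$ for every $\epsilon\in(0,1)$.*
3. ***Full rank.*** *If $\chi>1+b$, then $\operatorname{rank}_\epsilon(n)=\Theta(n)$ for all sufficiently small $\epsilon$.*

*The lower bound in part 2 holds whenever $\chi>\chi_c$ and $g>1$.*

*Proof.* Part 1 is Proposition 3.1.

For part 2, put $\mu=\inf_iM_{ii}$. Proposition 3.4 gives $1+b\mu>\chi$. From (2), the bound $1-\kappa(x)\le\chi(1-x)$, and the arithmetic–geometric mean inequality,
$$(1+b\mu-\chi)(1-r_{ij})\le Q_{ij}-1-bM_{ij}\le\tfrac b2|m_i-m_j|^2.$$
In the same way, $1-\rho_{ij}\le\frac a2|m_i-m_j|^2+\chi(1-r_{ij})$. Since $|m_{i+1}-m_i|\le2/(i+1)$, we obtain $|Y_i-Y_j|\lesssim|\log(i/j)|$. The first $n$ tokens thus have an $\epsilon$-net of size $O(\epsilon^{-1}\log n)$, which bounds the rank from above.

For the lower bound, consider the tokens at positions $1,2,4,\dots\le n$. By Theorem 3.3, their Gram matrix has row sums, and hence operator norm, bounded by a constant $B$. Their squared projections onto a $k$-dimensional subspace sum to at most $Bk$. If the subspace passes within $\epsilon$ of each of them, then $Bk\ge(1-\epsilon^2)\log_2n$.

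For part 3, Lemma 3.2 gives $\rho\succeq\nu_*I$ with $\nu_*>0$. The squared distances from $n$ tokens to a $k$-dimensional subspace sum to at least $\nu_*(n-k)$. Hence $k\ge(1-\epsilon^2/\nu_*)n$. ∎

The interval $(\chi_c,1+b)$ has length at least $b/4$. Part 2 therefore covers all but a fraction $24(\log a)/a$ of it. When $a/b\to1$ and $a\to\infty$, the phase diagram becomes:

| $(\chi-1)/a$ | Rank without mask | Rank with causal mask |
|---|---|---|
| below $3/4$ | $1$ | $1$ |
| between $3/4$ and $1$ | $1$ | $\Theta(\log n)$ |
| above $1$ | $\Theta(n)$ | $\Theta(n)$ |

Every MLP with $\chi\ge400$ satisfies part 2 on an open set of residual strengths. To see this, take $\alpha_A$ small and choose $\alpha_M$ so that $b$ is near $8(\chi-1)/7$.

## 5 The long-context profile

In the variable $u=\log i$, the running mean relaxes toward the current token at unit rate. By (5), the token is in turn a nonlinear function of the running mean. This is the structure of a recurrent network, with $\log i$ as time.

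We have not proved that the token norms converge as $i\to\infty$. The next result shows that this one scalar limit would determine the whole matrix.

**Proposition 5.1.** *In the setting of Theorem 3.3, suppose that $M_{ii}\to M_0$. Let $G(x)=\sum_pG_px^p$, with the coefficients evaluated at $M_{ii}=M_{jj}=M_0$. Then*
$$\sup_{j>i}\big|\rho_{ij}-G\big(f(\log(j/i))\big)\big|\to0\qquad(i\to\infty),$$
*where $f$ is the unique positive, even, decaying solution of*
$$f''=f-G(f),\qquad f(0)=M_0.\tag{8}$$
*Moreover, $\int_0^{M_0}G=M_0^2/2$.*

The proof is in App. C. Equation (8) has the form found in [10], and $f$ is the solution that describes chaos there.

When $\chi\le1+bM_0$, the integral can be evaluated by changing variables from $M$ to $r$ in (2). With $I=\int_0^1\kappa$, the condition on $M_0$ becomes
$$aM_0^2(1-M_0)=M_0^2-2IM_0+(1-2I)/b.$$
As $a/b\to1$, this reduces to $M_0(1-M_0)=(1-2I)/a$. Above the collapse threshold, it has a root with $\chi<1+aM_0$ precisely when
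$$\frac34<\frac{\chi-1}a<1-\frac{1-2I}{\chi-1}.$$
This interval is never empty, because $1-2I=\sum_p\kappa_p\frac{p-1}{p+1}<\frac{\chi-1}4$. We therefore conjecture that the logarithmic phase occurs for every $\sigma_w$. Theorem 4.1 proves it only for steep MLPs, beyond the range simulated in [2].

**Conclusion:** Under a causal mask, the infinite-depth tokens forget their input, and above $\chi_c$ they encode their position. When $g>1$, their correlations are controlled by ratios of positions. For strong attention, a phase of rank $\Theta(\log n)$ separates the line from the full-rank phase. Convergence of the token norms, the case $g\le1$, and the effects of random attention logits and finite width remain open.

## A Convergence in Depth

We prove Proposition 3.1 with real-variable versions of the Schwarz–Pick and Julia inequalities [14].

The map $F$ preserves Assumption 2.1 and keeps diagonal entries in a compact subset of $(0,\infty)$. Each leading block evolves autonomously, and $C_{11}\to z_*$. We induct on the block size $j$, assuming the result for the first $j-1$ tokens. Let $\Omega$ be the union of the sets of limit points of the $j\times j$ block for two inputs. Then $\Omega$ is compact, $F(\Omega)=\Omega$, and all its elements have the same prefix block.

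**One-step identities.** Let $E$ be the span of the prefix tokens. Describe token $j$ by $\omega=(\xi,z)$, its projection onto $E$ and its squared norm. Put $y=\xi/\sqrt z$ and $\Sigma=z-|\xi|^2$. For two states with the same prefix, define
$$K(\omega,\tilde\omega)=\tfrac12(z+\tilde z)-\langle\xi,\tilde\xi\rangle=\tfrac12\big(\Sigma+\tilde\Sigma+|\xi-\tilde\xi|^2\big).$$
With $Y_i=X_i/|X_i|$, realize the two blocks as
$$X_i\mapsto\tilde\alpha_AX_i\oplus\alpha_A(HY)_i,\qquad X_i\mapsto\tilde\alpha_MX_i\oplus\alpha_M\sqrt v\,\bigoplus_p\sqrt{\kappa_p}\,Y_i^{\otimes p}.$$
Project the new token first onto $E\oplus E$, respectively $E\oplus\bigoplus_pE^{\otimes p}$, and then onto the span of the new prefix. If $\eta$ is the part removed by the second projection, the two blocks give
$$\begin{aligned}K'&=\tilde\alpha_A^2K+\alpha_A^2j^{-2}(1-\langle y,\tilde y\rangle)+\langle\eta,\tilde\eta\rangle,\\ K'&=\tilde\alpha_M^2K+\alpha_M^2v\,(1-\langle y,\tilde y\rangle)\,\bar\kappa(\langle y,\tilde y\rangle)+\langle\eta,\tilde\eta\rangle.\end{aligned}\tag{9}$$
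We also have
$$1-\langle y,\tilde y\rangle\le K/\sqrt{z\tilde z},\qquad\bar\kappa(\langle y,\tilde y\rangle)^2\le\bar\kappa(|y|^2)\,\bar\kappa(|\tilde y|^2),\tag{10}$$
with equality only if $z=\tilde z$ and $y=\tilde y$, respectively.

**The case $\chi>\chi_c$.** For $\Sigma,\tilde\Sigma>0$, let $\Delta=K/\sqrt{\Sigma\tilde\Sigma}$. Then $\Delta\ge1$, with equality only for equal states. By (10), each term in (9) is at most $\Delta$ times the geometric mean of its values at $(\omega,\omega)$ and $(\tilde\omega,\tilde\omega)$. Cauchy–Schwarz gives $\Delta'\le\Delta$, strictly in the MLP block if the states differ.

Suppose that every matrix in $\Omega$ is nonsingular. Then $\Delta$ attains a maximum on $\Omega\times\Omega$. A distinct maximizing pair would have preimages with larger $\Delta$, so $\Omega$ is a single point. It remains to prove nonsingularity.

For $j=2$, apply (9) with $\tilde\omega=\omega$ along the trajectory. The two blocks multiply $\Sigma$ by at least
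$$\tilde\alpha_A^2+\frac{\alpha_A^2}{4z}\qquad\text{and}\qquad\tilde\alpha_M^2+\frac{\alpha_M^2v\,\bar\kappa(|y|^2)}z,$$
each evaluated at the input of its block. These factors are bounded below. So if $\Sigma$ is very small at a late layer, it was small during many preceding layers. The two tokens were then nearly parallel, with nonnegative cosine, and their norms have relaxed close to the collapsed values. The product of the factors is then close to $\Lambda_2>1$. Hence $\liminf\Sigma>0$.

For $j\ge3$, suppose $F(C)x=0$ with $C\in\Omega$ and $x\ne0$. Let $R$ be the correlation matrix of $F_A(C)$. All summands of $F(C)$ are PSD, so $x$ annihilates $C$, $H\hat CH^\top$, and $R^{\circ p}$ for infinitely many $p$. Letting $p\to\infty$, it annihilates the matrix with entries $\mathbf 1\{R_{il}=1\}$. The prefix is nonsingular, so $x$ is a multiple of $e_j-e_l$ for some $l<j$. In the configuration $C$ we then have $Y_j=Y_l$ and $(HY)_j=(HY)_l$. Take $i<j$ with $i\neq l$. The coefficient of $Y_i$ is $1/j$ in the first mean and $0$ or $1/l$ in the second. This contradicts the independence of the prefix.

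**The case $\chi<\chi_c$.** Now the prefix of every element of $\Omega$ is collapsed. Let $\omega_*$ be the state of a prefix token, and put $D=K(\omega,\omega_*)=\frac12|X_j-X_1|^2$. For $\omega_*$ we have $|y|=1$ and $\eta=0$.

If $\Sigma>0$, then (9), (10) and Cauchy–Schwarz give $(D'/D)^2\le\Lambda_j\Sigma'/\Sigma$ over a full layer. Since $\Lambda_j\le\Lambda_2<1$ and $\Sigma\le2D$, we get $D\to0$. If $\Sigma=0$, the token is parallel to the prefix and its norm converges. Near $\omega_*$, (9) also contracts $D$ by a factor at most $\Lambda_j+o(1)$. So $\omega_*$ is stable and attracts every state, and therefore attracts compact sets uniformly. Thus $\Omega=\{\omega_*\}$. ∎

## B Proof of the Power Law

Throughout, $\chi>\chi_c$ and $g>1$.

### B.1 The running means do not vanish

We first show that $\mu:=\inf_iM_{ii}>0$. Fix $1<g'<g$ and a large integer $K$. If $\mu=0$, there are positions $j$ at which $M_{jj}=\min_{s\le j}M_{ss}$ is arbitrarily small. By (3), such $j$ are large. Put $i=\lfloor j/K\rfloor$. Again by (3), $M_{ss}\le4K^2M_{jj}$ on $[i,j]$. We may thus assume that $G_1\ge g'$ on $[i,j]^2$.

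By (5), the sums $S_{st}=stM_{st}$ then satisfy
$$S_{st}\ge S_{ii}+g'\sum_{i<s'\le s}\ \sum_{i<t'\le t}\frac{S_{s't'}}{s't'}\qquad(i<s,t\le j).$$
Iterating, and using $\sum_{i<s\le j}1/s\ge\log(K/2)$, we get
$$M_{jj}\ge\frac{M_{ii}}{4K^2}\sum_k\frac{g'^k\log^{2k}(K/2)}{k!^2}=M_{ii}\,K^{2\sqrt{g'}-2+o(1)}.$$
For large $K$ this contradicts minimality. So $\mu>0$, and (3) and (4) give the lower bound in Theorem 3.3. By (4), the entries of $\rho$, $r$ and $M$ are comparable up to constants.

### B.2 A spectral gap

Define two operators on bounded matrices, and a remainder:
$$\mathcal A\Gamma=\Big(\sum_pG_p\circ M^{\circ(p-1)}\Big)\circ H\Gamma H^\top,\qquad\mathcal B\Gamma=\Big(\sum_p\tfrac1pG_p\circ M^{\circ(p-1)}\Big)\circ H\Gamma H^\top,$$
$$N=\sum_p(1-\tfrac1p)\,G_p\circ M^{\circ p}.$$
Both operators preserve the entrywise and PSD orders. Entry $(i,j)$ of their output depends only on entries in $[1,i]\times[1,j]$. By (5),
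$$\mathcal A\rho=\mathcal B\rho+N=\rho-\operatorname{diag}\nu,\qquad\text{so}\qquad\sum_{k\ge0}\mathcal B^kN\le\rho\le1.\tag{11}$$
Fix $p_0\ge3$ with $\kappa_{p_0}>0$. Then, for a constant $B_0$,
$$M^{\circ p_0}\lesssim N\le(M/\mu)^{\circ3}\le B_0\,\rho^{\circ3}.\tag{12}$$
The middle inequality uses $\sum_p(G_p)_{ij}(M_{ii}M_{jj})^{p/2}\le1$, which follows from (5) and Cauchy–Schwarz.

The multipliers in $\mathcal A$ and $\mathcal B$ are at most $1/\mu$. The vector $h(s)=s^{-1/2}$ satisfies $Hh\le2h$. For either operator $\mathcal C$, we therefore have
$$\mathcal C(\mathbf 1h^\top)\le\tfrac2\mu\mathbf 1h^\top,\qquad\mathcal C(hh^\top)\le\tfrac4\mu hh^\top.\tag{13}$$
Set $J_k=k\lceil\log_2(16/\mu^2)\rceil$.

**Lemma B.1.** *There is $\theta<1$ such that $\mathcal B^k(\mathbf 1\mathbf 1^\top)\lesssim\theta^k$ for all $k$.*

*Proof.* As in Datko's theorem [15], we pass from summability to exponential decay. Fix $i$ and $k\ge1$. The bilinear form $(f,f')\mapsto(\mathcal B^k(ff'^\top))_{ii}$ is symmetric and PSD. Split the indicator of $[1,i]$ into the indicators $f_l$ of $(i2^{-l},i2^{1-l}]$, for $1\le l\le J_k$, and a remainder $f_0\le(i2^{-J_k})^{1/2}h$.

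By (13), the form at $(f_0,f_0)$ is at most $2^{-k}$. By (3) and (12), $\sum_{l\ge1}f_lf_l^\top\lesssim N$. Cauchy–Schwarz gives
$$(\mathcal B^k(\mathbf 1\mathbf 1^\top))_{ii}\lesssim2^{-k}+k\,(\mathcal B^kN)_{ii}.$$
By (11), the partial sums of $\sum_{k\ge1}\mathcal B^k(\mathbf 1\mathbf 1^\top)/k$ have uniformly bounded diagonals. They are PSD, so all their entries are uniformly bounded. Hence the operators $\sum_{k\le K}\mathcal B^k/k$ are uniformly bounded on $\ell^\infty(\mathbb N^2)$.

The spectral radius $\theta_0$ of a positive operator on a Banach lattice belongs to its spectrum [16, Prop. V.4.1]. By spectral mapping, $\sum_k\theta_0^k/k<\infty$. Thus $\theta_0<1$, and any $\theta\in(\theta_0,1)$ works. ∎

### B.3 Contraction of readouts

Call $s\mapsto\langle\xi,Y_s\rangle$ a *readout* of norm at most $|\xi|$. Equivalently, $f$ is a readout of norm at most $A$ if $ff^\top\preceq A^2\rho$. By (2), the matrix $\sqrt{q_iq_j}\,\rho_{ij}$ dominates $\kappa_pr^{\circ p}$ in the PSD order. So whenever $\kappa_p>0$,
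$$s\mapsto q_s^{-1/2}\prod_{l=1}^p\langle\zeta_l,Z_s\rangle\quad\text{is a readout of norm at most }\kappa_p^{-1/2}\prod_l|\zeta_l|.\tag{14}$$

**Lemma B.2.** *Suppose that the rows $w\le W$ of $\Psi$ are nonnegative readouts of norm at most $A$, and that $\Psi\le\eta\rho$ on $[1,W]^2$. Then*
$$(\mathcal A^k\Psi)_{ws}\lesssim A\theta^{k/2}+\eta\qquad\text{for all }w\le W,\ s,\ k.$$

*Proof.* Write $\Psi_{ws}=\langle\xi_w,Y_s\rangle$, and let $\Gamma$ be the Gram matrix of the $\xi_w$. Choose vectors $\varphi_p(s)$ with Gram matrix $G_p$. By (5), the vectors
$$Y_s'=\bigoplus_p\varphi_p(s)\otimes m_s^{\otimes p}\ \oplus\ \sqrt{\nu_s}\,e_s$$
again have Gram matrix $\rho$. With Sym denoting the average over permutations of tensor factors, put
$$\xi_w'=\bigoplus_p\varphi_p(w)\otimes\operatorname{Sym}\big((H\xi)_w\otimes m_w^{\otimes(p-1)}\big)\ \oplus\ 0.$$
Then $\langle\xi_w',Y_s'\rangle=(\mathcal A\Psi)_{ws}$. Writing $\bar\Psi=H\Psi H^\top$, the new Gram matrix on $[1,W]^2$ is
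$$\Gamma'=\mathcal B\Gamma+\sum_{p\ge3}(1-\tfrac1p)\,G_p\circ M^{\circ(p-2)}\circ\bar\Psi\circ\bar\Psi^\top\le\mathcal B\Gamma+\eta^2N,$$
because $0\le\bar\Psi\le\eta M$ there. The condition $0\le\Psi\le\eta\rho$ on $[1,W]^2$ is preserved, since $\mathcal A\rho\le\rho$. After $k$ steps, Lemma B.1 and (11) bound the squared norms by $O(A^2\theta^k)+\eta^2$. ∎

### B.4 From a fixed prefix to uniform decay

**Step 1: for each fixed $w$, $\rho_{ws}\to0$ as $s\to\infty$.**

Fix $W$ and consider only rows $w\le W$. Let $\zeta\ne0$ be the component of $Z_{W+1}$ orthogonal to $Z_1,\dots,Z_W$. By (14), the function
$$s\mapsto q_s^{-1/2}\langle\zeta,Z_s\rangle^2\,r_{1s}^{p_0-2}$$
is a nonnegative readout. It vanishes for $s\le W$ and is positive at $W+1$. Use it for every row in Lemma B.2, with $\eta=0$.

Let $E_{ws}=\mathbf 1_{s=W+1}$. We obtain $\mathcal A^kE\le B_W\theta^{k/2}$ for a constant $B_W$. By (13), $(\mathcal A^kE)_{ws}\to0$ as $s\to\infty$ for each $k$. Dominated convergence gives $\sum_k(\mathcal A^kE)_{ws}\to0$.

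Let $U$ be $\rho$ with its first $W$ columns set to zero. For $s>W$, those columns contribute at most $W/s=W(HEH^\top)_{ws}$ to $M_{ws}$. So (11) gives $U\le\mathcal AU+W\mathcal AE$. On any finite range of columns, $U$ is at most a constant times $\mathcal AE$, so $\mathcal A^kU\to0$ entrywise. Iteration gives $U\le W\sum_{k\ge1}\mathcal A^kE$, which proves the claim.

**Step 2: small correlations keep decaying.** There are $\delta\in(0,\mu)$ and $\gamma>0$ with the following property. If $t\ge\max(W,1/\delta)$ and $M_{wt}\le\delta$ for all $w\le W$, then
$$\rho_{ws}\lesssim(t/s)^\gamma\qquad(w\le W,\ s>t).\tag{15}$$

Let $\Theta_{ws}=(t/s)^\gamma$ with $\gamma<1/2$. Hölder's inequality, Lemma B.1 and (13) give
$$\mathcal B^k\Theta\lesssim\theta^{(1-2\gamma)k}(2/\mu)^{2\gamma k}\,\Theta.$$
For small $\gamma$, it follows that $\sum_k\mathcal B^k\Theta\le B_1\Theta$, with $B_1$ independent of $t$.

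Now let $U$ be $\rho$ with its first $t$ columns set to zero. For $s>t$, we have $M_{ws}=(t/s)M_{wt}+(HUH^\top)_{ws}$. On rows $w\le W$, (11) and (12) therefore give
$$U\le\mathcal BU+(\delta/\mu)\Theta+B_0U^{\circ3}.$$
Choose $\eta>0$ with $B_0B_1\eta^2\le1/2$. Suppose that $U\le\eta$ through column $S\ge t$, and let $z$ be the maximum of $U/\Theta$ on these rows and columns. Iterating the last inequality gives $z\le B_1(\delta/\mu+B_0\eta^2z)$, so $z\le2B_1\delta/\mu$.

It follows that $M_{wS}\lesssim\delta$, by (4) if $S>t$ and by hypothesis if $S=t$. Hence
$$\rho_{w,S+1}\le\frac{M_{wS}+1/(S+1)}\mu\lesssim\delta.$$
For small $\delta$ this is at most $\eta$. Induction on $S$ proves (15).

**Step 3: the running mean does not return.** Let $\hat m_t=m_t/|m_t|$. There are $\varepsilon\in(0,1)$ and $K\ge1$ such that
$$\langle\hat m_t,\hat m_s\rangle\le1-\varepsilon\qquad(s\ge Kt).\tag{16}$$

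For large $t$, let $W$ be maximal such that $M_{wt}\le\delta$ for all $w\le W$. By Step 1, $W\to\infty$ with $t$. Since $M_{tt}>\delta$, we have $W<t$. Maximality gives $M_{Wt}\ge\delta-1/(W+1)\ge\delta/2$. By (15),
$$\langle m_W,\hat m_t-\hat m_s\rangle\ge\delta/2-O((t/s)^\gamma)\ge\delta/4$$
for $s\ge Kt$ and $K$ large. This proves (16) for large $t$. Step 1 handles the finitely many remaining $t$ after enlarging $K$.

**Step 4: $\rho_{Ws}\to0$ uniformly as $s/W\to\infty$.**

We build readouts that are large near position $s$ and small on $[1,W]$. Iterating (2) shows that, for each $l\ge0$, the matrix $r$ dominates $b\kappa_1^lQ_{ij}^{-l-1}M_{ij}$ in the PSD order. So the function $u\mapsto(q_u')^{-(l+1)/2}\langle\hat m_t,m_u\rangle$ has the form $\langle\zeta,Z_u\rangle$, with $|\zeta|\le(b\kappa_1^l)^{-1/2}$.

The quantity $1/|m_u|$ is a continuous function of $(q_u')^{-1/2}$ on a compact subinterval of $(0,1)$. Approximate it there by a positive polynomial without constant term. This gives functions $f_t(u)=\langle\zeta_t,Z_u\rangle\ge0$ with
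$$|\zeta_t|\lesssim1,\qquad|f_t(u)-\langle\hat m_t,\hat m_u\rangle|\le\varepsilon/4.$$
By (16), $f_t(u)\le1-3\varepsilon/4$ when $t\ge Ku$. Since $|m_t-m_u|\le2|\log(t/u)|$, there is also $c>0$ such that $f_t(u)\ge1-\varepsilon/2$ when $|\log(t/u)|\le c$.

By (1), we can take $p$ arbitrarily large with $\kappa_p\ge e^{-O(p)}$. Set $k=p^2$ and suppose $s\ge K2^{J_k}W$. Choose a set $\mathcal T$ of $O(k)$ positions in $[s2^{-J_k},s]$ such that every position in that interval is within logarithmic distance $c$ of $\mathcal T$. Define
$$\Psi_{wu}=B_2\,q_u^{-1/2}\,r_{wu}\sum_{t\in\mathcal T}\Big(\frac{f_t(u)}{1-\varepsilon/2}\Big)^{p-1},$$
where the constant $B_2$ is chosen so that $B_2q_u^{-1/2}r_{wu}\ge\rho_{wu}$. This matrix has three properties:

- Its rows are nonnegative readouts of norm $e^{O(p)}$, by (14).
- On columns in $[s2^{-J_k},s]$, we have $\Psi\ge\rho$.
- On columns $u\le W$, we have $\Psi\le\eta_p\rho$, where $\eta_p\lesssim p^2\big(\frac{1-3\varepsilon/4}{1-\varepsilon/2}\big)^{p-1}$.

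By (11), $\rho=\mathcal A^k\rho+\sum_{l<k}\mathcal A^l\operatorname{diag}\nu$. On $[1,W]\times[1,s]$, both $\rho-\Psi$ and $\operatorname{diag}\nu$ are at most $(s2^{-J_k})^{1/2}\,\mathbf 1h^\top$. Lemma B.2 and (13) now give
$$\rho_{Ws}\lesssim e^{O(p)}\theta^{p^2/2}+\eta_p+(k+1)2^{-k}.$$
The right side does not depend on $W$ or $s$, and it tends to zero as $p\to\infty$.

**Step 5: conclusion.** By Step 4 and (4), there is an integer $K'\ge1/\delta$ such that $M_{wt}\le\delta$ whenever $t\ge K'w$. Apply (15) with $W=i$ and $t=K'i$. This gives $\rho_{ij}\lesssim(i/j)^\gamma$ for $j>K'i$. For $i\le j\le K'i$, the bound follows from $\rho_{ij}\le1$. This proves Theorem 3.3. ∎

## C Identification of the Profile

We prove Proposition 5.1 by the standard energy method for damped wave equations.

The matrix $M$ is Lipschitz in the logarithms of its indices. So the functions $(u,w)\mapsto M_{\lfloor ie^u\rfloor,\lfloor ie^w\rfloor}$ have locally uniform subsequential limits $\mathcal M$ as $i\to\infty$. Each limit is positive and symmetric, equals $M_0$ on the diagonal, and is $O(e^{-\gamma|u-w|})$.

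The smallest root in Lemma 3.2 is the unique root with $\bar\kappa(x)\le Q_{ij}$, so it depends continuously on $(M_{ij},Q_{ij})$. The diagonal of $\rho$ contributes $O(1/i)$ to $M$ locally. Thus
$$\mathcal M(u,w)=\int_0^\infty\!\!\int_0^\infty e^{-x-y}\,G\big(\mathcal M(u-x,w-y)\big)\,dx\,dy.\tag{17}$$
In particular, $(1+\partial_u)(1+\partial_w)\mathcal M=G(\mathcal M)$. The derivatives in this equation are continuous and decay exponentially in $|u-w|$.

Put $\mathcal U(x)=\int_0^x(y-G(y))\,dy$. Multiplying the equation by $\mathcal M_u+\mathcal M_w$ shows that the bounded energy
$$\mathcal E(t)=\int_{u+w=t}\Big(\tfrac12\mathcal M_u^2+\tfrac12\mathcal M_w^2+2\,\mathcal U(\mathcal M)\Big)du$$
satisfies $\mathcal E'(t)=-\int_{u+w=t}(\mathcal M_u+\mathcal M_w)^2\,du$. Hence $\mathcal M_u+\mathcal M_w\in L^2(\mathbb R^2)$. By (17), translates of $\mathcal M$ toward either end of the diagonal have subsequences converging locally in $C^1$. Their limits depend only on $u-w$, and are positive, even, decaying solutions of (8).

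Any such solution satisfies $f'^2=2\,\mathcal U(f)$, so $\mathcal U(M_0)=0$. Strict convexity of $G$ then gives $\mathcal U>0$ on $(0,M_0)$ and $\mathcal U'(M_0)<0$. The solution is therefore unique, and is determined by
$$|\tau|=\int_{f(\tau)}^{M_0}\frac{dx}{\sqrt{2\,\mathcal U(x)}}.$$
It follows that $\mathcal E(-\infty)=\mathcal E(\infty)$. So $\mathcal E$ is constant and $\mathcal M(u,w)=f(u-w)$. This proves convergence for bounded $j/i$, and Theorem 3.3 makes it uniform in $j>i$. ∎
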